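# Which devices keep the SDP relaxation of optimal power flow exact? A dichotomy for distribution networks with a uniform R/X ratio and a common upper voltage limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal power flow problem on a radial network with variable voltage magnitudes and two-sided limits on the active and reactive injections. The network is balanced, it has no shunt elements, and its lines are limited through their phase angles. When the lines share one R/X ratio and the nodes share one upper voltage limit, we determine which compact convex operating regions keep the semi-definite (SDP) relaxation exact. A device must be able to stop producing, and two Pareto-fronts of its region must lie in prescribed half-planes. This holds for curtailable inverters with an apparent power limit, and for inductive loads whose power factor angle does not exceed the impedance angle. For such devices and every strictly increasing cost of the active injections, all solutions of the relaxation have rank one, at any loading and whichever voltage limits are binding. The ratio may change at nodes with unconstrained reactive power, and it may be larger on laterals that feed only such loads and carry no angle limits. Conversely, any other device, used with an upper limit on its active power alongside loads and inverters, gives networks on which the relaxation is inexact and feasibility is weakly NP-hard. So does a second R/X ratio, a second upper voltage limit, or a limit on the losses of a line.

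**Keywords** Electric power distribution network · Optimal power flow · Convex relaxation · Pareto-front · NP-hardness

**Mathematics Subject Classification** 90C22 · 90C26 · 90C35 · 90C60

## 1 Introduction

The optimal power flow (OPF) problem asks for the cheapest operating point of an electrical network that respects the limits of its equipment. In a distribution network with local generation, three kinds of limits act together:

- the loads are prescribed, so they cannot absorb a surplus of power;
- the inverters have a finite rating, shared between active and reactive power;
- the voltage magnitudes lie in a band, whose upper end is reached when generation is high.

The power flow equations make the problem non-convex. The usual remedy is to write it in terms of a positive semi-definite matrix of rank one and to drop the rank condition (Bai et al. 2008; see Jabr 2006 for the conic version). Even on a tree, this SDP relaxation can be inexact (Kocuk et al. 2016), and feasibility is NP-hard (Lehmann et al. 2016). One therefore looks for conditions on the data that guarantee exactness.

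Low (2014) sorts the known conditions into three families, each of which gives up one of the features above. The first removes lower bounds on the injections (Zhang and Tse 2013; Farivar and Low 2013; Bose et al. 2015). The second keeps the loads fixed, but requires that the upper voltage limits do not bind, or shrinks the feasible set (Gan et al. 2015; see also Nick et al. 2018). The result of Gan et al. (2015) for a uniform R/X ratio belongs to this family. The third fixes the voltage magnitudes and bounds the angles (Lavaei et al. 2014; Zhang et al. 2015). More recently, Dai (2026) combined the first two mechanisms region by region, through certificates evaluated at a KKT point.

Within the third family, Desveaux and Handa (2023) gave a complete proof that, for fixed magnitudes and active power constraints, a non-empty feasible set has the same Pareto-front as its relaxation. They left two questions open: under which assumptions does this remain true with variable magnitudes, and with reactive power constraints?

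The aim of this paper is to treat both questions at once. We consider balanced networks without shunts, with arbitrary angle limits and arbitrary positive lower voltage limits. We define a class of *admissible* devices, which contains the standard models of a curtailable inverter and of a load with a good power factor. Our results are the following.

- With a uniform R/X ratio, a common upper voltage limit and admissible devices, the relaxation is exact (Theorems 1 and 2). There is no condition on the size of the network, on its loading or on the direction of the flows. The ratio may change at nodes with unconstrained reactive power, and on suitable purely consuming laterals (Theorem 3).
- None of these assumptions can be dropped (Theorem 4). In particular, consider the device families that contain loads and inverters and are stable under sums and upper limits on the active power. The admissible devices form the largest one for which the relaxation is always exact, and any family not contained in it leads to a weakly NP-hard problem (Corollary 2).
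- Without reactive constraints, which is the first question of Desveaux and Handa, the relaxation is exact for arbitrary lines if the upper voltage limit is common and no lower bound on the active power is positive. With positive lower bounds, feasibility is weakly NP-hard, even under their angle assumption (Proposition 4).

To our knowledge, no earlier condition on the data of an AC network covers fixed loads, finite inverter ratings and binding upper voltage limits at arbitrary loading. The closest result concerns direct current networks, for which Gan and Low (2014) prove exactness under a uniform upper voltage limit and negative lower bounds on the injections. We use their idea of removing a relaxation error by raising voltages. In an AC network this is not enough, because a node at its voltage limit may be supplying reactive power while unable to lower its active power. We overcome this with a global argument on a component of the power that the lines conserve.

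Other ingredients are borrowed as well. The rotation of powers by the impedance angle is classical (see for instance De Brabandere et al. 2007). Modifying flows along a path is the method of Lavaei et al. (2014) and of Desveaux and Handa (2023). The star in our hardness proofs is adapted from Lehmann et al. (2016).

Section 2 describes the model. Section 3 defines the admissible devices through their Pareto-fronts. Section 4 treats a single line, and Sect. 5 proves exactness for a whole network. Section 6 proves the converse results, and Sect. 7 lists some open questions.

## 2 Model of the distribution network

### 2.1 Physical formulation

The network is a tree $\Sigma=(S,E)$ with $S=\{1,\dots,m\}$, and $i\sim k$ means that $\{i,k\}\in E$. The line $\{i,k\}$ has admittance

$$y_{ik}=g_{ik}-jb_{ik}=|y_{ik}|e^{-j\alpha_{ik}},\qquad g_{ik},b_{ik}>0 .$$

We call $\alpha_{ik}\in\,]0,\pi/2[$ its *impedance angle*. Its R/X ratio is $\cot\alpha_{ik}$.

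Let $v_i=V_ie^{j\theta_i}$ be the voltage at node $i$ and let $\theta_{ik}=\theta_i-\theta_k\in\,]-\pi,\pi]$. The complex power entering the line $\{i,k\}$ at $i$, and the power injected at $i$, are

$$s_{ik}=y_{ik}^*\,(V_i^2-v_iv_k^*),\qquad s_i=P_i+jQ_i=\sum_{k\sim i}s_{ik}. \tag{1}$$

We consider the problem

$$\begin{aligned}\min_{\boldsymbol v\in\mathbb C^m}\ &J(P_1,\dots,P_m)\\ \text{s.t. }\ &s_i\in\mathcal D_i,\quad \underline V_i\le V_i\le\overline V_i, &&\forall i\in S,\\ &|\theta_{ik}|\le\overline\theta_{ik}, &&\forall\{i,k\}\in E.\end{aligned}\tag{OPF}$$

The cost $J$ is continuous and strictly increasing in each variable. We suppose that $0<\underline V_i\le\overline V_i<\infty$. Either $\overline\theta_{ik}\in\,]0,\pi/2]$, or $\overline\theta_{ik}=\pi$, which means that the line has no limit.

The set $\mathcal D_i\subset\mathbb C$ is the *operating region* of node $i$. When several devices share a node, it is the sum of their regions. There are two kinds of nodes.

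- A node is *compensated* if its reactive power is free, that is, $\mathcal D_i=\{s:\underline P_i\le\operatorname{Re}s\le\overline P_i\}$ with $\overline P_i$ finite. If moreover $\underline P_i=-\infty$, it is a *substation*.
- Any other node is *ordinary*, and its region is non-empty, compact and convex.

For fixed magnitudes, an angle limit is equivalent to a *loss limit* $\operatorname{Re}(s_{ik}+s_{ki})\le\overline F_{ik}$. For variable magnitudes it is not, and Theorem 4 shows that the choice matters.

### 2.2 Semi-definite and set reformulations

For a hermitian matrix $\boldsymbol W$, let $s_i(\boldsymbol W)=\sum_{k\sim i}y_{ik}^*(W_{ii}-W_{ik})$ and $\boldsymbol P(\boldsymbol W)=(\operatorname{Re}s_i(\boldsymbol W))_{i\in S}$. The SDP relaxation is

$$\begin{aligned}\min_{\boldsymbol W\succeq0}\ &J(\boldsymbol P(\boldsymbol W))\\ \text{s.t. }\ &s_i(\boldsymbol W)\in\mathcal D_i,\quad \underline V_i^2\le W_{ii}\le\overline V_i^2, &&\forall i\in S,\\ &\operatorname{Re}W_{ik}\ge|W_{ik}|\cos\overline\theta_{ik}, &&\forall\{i,k\}\in E.\end{aligned}\tag{SDP}$$

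The last constraint is convex if $\overline\theta_{ik}\le\pi/2$ and void if $\overline\theta_{ik}=\pi$. A vector $\boldsymbol v$ is feasible for (OPF) if and only if $\boldsymbol v\boldsymbol v^*$ is feasible for (SDP).

We denote by $\mathcal P$ and $\overline{\mathcal P}$ the sets of active injection vectors that are feasible for (OPF) and for (SDP). Both are compact, $\overline{\mathcal P}$ is convex, and $\mathcal P\subset\overline{\mathcal P}$.

## 3 Pareto-fronts and admissible devices

Inequalities between vectors are componentwise. The *Pareto-front* $\mathcal O(\mathcal A)$ of $\mathcal A\subset\mathbb R^n$ is the set of $\boldsymbol x\in\mathcal A$ such that no other $\boldsymbol x'\in\mathcal A$ satisfies $\boldsymbol x'\le\boldsymbol x$. It contains the minimizers of every strictly increasing function.

**Proposition 1** *Let $\mathcal B\subset\mathbb R^n$ be compact.*

1. *For every $\boldsymbol x\in\mathcal B$, there exists $\boldsymbol x'\in\mathcal O(\mathcal B)$ with $\boldsymbol x'\le\boldsymbol x$.*
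2. *If $\mathcal O(\mathcal B)\subset\mathcal A\subset\mathcal B$, then $\mathcal O(\mathcal A)=\mathcal O(\mathcal B)$.*

The first statement follows by minimizing the sum of the coordinates below $\boldsymbol x$. The second is Proposition 4 of Desveaux and Handa (2023).

Fix $\alpha\in\,]0,\pi/2[$. We write a complex power as $s=P+jQ=e^{j\alpha}(p+jq)$, so that

$$p=P\cos\alpha+Q\sin\alpha,\qquad q=Q\cos\alpha-P\sin\alpha,\qquad P=p\cos\alpha-q\sin\alpha. \tag{2}$$

We regard $P$, $p$ and $q$ as linear functions of $s$. Any two of them determine $s$.

**Definition 1** A non-empty compact convex set $\mathcal D\subset\mathbb C$ is *$\alpha$-admissible* if

- (a) it contains a point with $P\le0$;
- (b) its Pareto-front in the coordinates $(P,q)$ lies in the half-plane $\{p\le0\}$;
- (c) its Pareto-front in the coordinates $(P,-p)$ lies in the half-plane $\{q\ge0\}$.

We call *passive load* a point of the cone $\mathcal K_\alpha=\{p\le0,\ q\ge0\}$. Equivalently, the consumed power $-s$ is zero or has its argument in $[\alpha-\pi/2,\alpha]$. When $\alpha\ge\pi/4$, this includes every inductive load with power factor at least $1/\sqrt2$.

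We call *inverter* a non-empty set

$$\{s:\ |s|\le R,\ \underline P\le P\le\overline P\},\qquad \underline P\le0 .$$

It models a curtailable generator, a battery, or a reactive compensator.

**Proposition 2**

1. *Every non-empty compact convex subset of $\mathcal K_\alpha$ is $\alpha$-admissible.*
2. *Every inverter is $\alpha$-admissible, for every $\alpha$.*
3. *A box $\{\underline P\le P\le\overline P,\ \underline Q\le Q\le\overline Q\}$ is $\alpha$-admissible if and only if*

$$\underline P\le0,\qquad \underline Q\le-\overline P\cot\alpha,\qquad \overline Q\ge\overline P\tan\alpha. \tag{3}$$

*Proof* 1. This is clear, since $P\le0$ on $\mathcal K_\alpha$.

2. An inverter that contains a point with $P>0$ also contains $0$, which gives (a).

Let $s$ be a point with $p>0$. If $P>\underline P$, decreasing $p$ slightly at fixed $q$ lowers $|s|$ and $P$. If $P=\underline P\le0$, then $Q>0$ by (2), and decreasing $Q$ slightly lowers $|s|$ and $q$. In both cases $s$ is not on the front in (b).

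Let $s$ be a point with $q<0$. If $P>\underline P$, increasing $q$ slightly at fixed $p$ lowers $|s|$ and $P$. If $P=\underline P\le0$, then $Q<0$, and increasing $Q$ slightly lowers $|s|$ and raises $p$. In both cases $s$ is not on the front in (c).

3. By (2), the fronts in (b) and (c) are the sides $Q=\underline Q$ and $Q=\overline Q$. On each side, the required inequality is most restrictive at $P=\overline P$. □

By *capping* a set, we mean intersecting it with a half-plane $\{P\le\overline P\}$ that meets it.

**Lemma 1** *Sums and cappings of $\alpha$-admissible sets are $\alpha$-admissible.*

*Proof* Both operations preserve (a). In either system of coordinates, a Pareto-optimal point of a sum is a sum of Pareto-optimal points, and a Pareto-optimal point of a capped set is Pareto-optimal in the original set. □

Admissibility will be used through the following three moves.

**Lemma 2** *Let $\mathcal D$ be $\alpha$-admissible and let $s\in\mathcal D$.*

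1. *If $p(s)>0$, there exists $s'\in\mathcal D\setminus\{s\}$ with $P(s')\le P(s)$ and $q(s')\le q(s)$.*
2. *If $q(s)<0$, there exists $s'\in\mathcal D$ with $P(s')\le P(s)$, $p(s')\ge p(s)$ and $q(s')>q(s)$.*
3. *If $p(s)>0$ and $q(s)\le0$, there exists $s'\in\mathcal D$ with $P(s')<P(s)$ and $q(s')=q(s)$.*

*Proof* The first statement is (b). The second follows from (c) and the identity $q\sin\alpha=p\cos\alpha-P$.

For the third, note that $P(s)>0$. By (a), (c) and Proposition 1, there exists $s^0\in\mathcal D$ with $P(s^0)\le0$ and $q(s^0)\ge0$. Let $s^1$ be given by the first statement. If $q(s^1)=q(s)$, then $P(s^1)<P(s)$ and we take $s'=s^1$. Otherwise $q(s^1)<q(s)\le q(s^0)$. A point $s'=(1-t)s^1+ts^0$ with $t\in\,]0,1]$ then satisfies $q(s')=q(s)$, and $P(s')<P(s)$. □

## 4 The case of one transmission line

Consider a line $\{i,k\}$ and use the coordinates (2) with $\alpha=\alpha_{ik}$. By (1),

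$$p(s_{ik})=|y_{ik}|(V_i^2-V_iV_k\cos\theta_{ik}),\qquad q(s_{ik})=-|y_{ik}|V_iV_k\sin\theta_{ik}.$$

Thus $q(s_{ki})=-q(s_{ik})$: the component $q$ crosses the line without loss. This suggests taking as variables the squared magnitudes $w_i,w_k>0$ and a real number $q_{ik}=-q_{ki}$ subject to

$$|q_{ik}|\le\sigma_{ik}|y_{ik}|\sqrt{w_iw_k},\qquad \sigma_{ik}=\sin\min(\overline\theta_{ik},\pi/2)>0. \tag{4}$$

We then define

$$p_{ik}=|y_{ik}|w_i-\sqrt{|y_{ik}|^2w_iw_k-q_{ik}^2},\qquad F_{ik}=p_{ik}\cos\alpha_{ik}-q_{ik}\sin\alpha_{ik}. \tag{5}$$

Each triple satisfying (4) corresponds to a unique angle with $|\theta_{ik}|\le\min(\overline\theta_{ik},\pi/2)$. For this angle, $s_{ik}=e^{j\alpha_{ik}}(p_{ik}+jq_{ik})$ and $F_{ik}=\operatorname{Re}s_{ik}$.

**Lemma 3**

1. *The slack in (4) is a concave function of $(w_i,w_k,q_{ik})$. On the set (4), the functions $p_{ik}$ and $F_{ik}$ are continuous and convex.*
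2. *The function $p_{ik}$ is strictly decreasing in $w_k$ and strictly increasing in $|q_{ik}|$.*
3. *We have $p_{ik}+p_{ki}\ge0$ and $F_{ik}+F_{ki}\ge0$. If $w_i\ge w_k$, then $p_{ik}\ge0$.*

*Proof* The square root of the determinant is concave on positive semi-definite matrices of order 2, which gives the first statement. The second is read from (5). For the third, the square root in (5) is at most $|y_{ik}|\sqrt{w_iw_k}$, and $F_{ik}+F_{ki}=(p_{ik}+p_{ki})\cos\alpha_{ik}$. □

## 5 The case of a general distribution network

We make the following assumptions.

**Assumption $H_1$** *All the lines at an ordinary node $i$ have the same impedance angle $\alpha_i$.*

**Assumption $H_2$** *There exists $\overline V$ such that $\overline V_i\le\overline V$ at the substations and $\overline V_i=\overline V$ at all other nodes.*

**Assumption $H_3$** *At an ordinary node, $\mathcal D_i$ is $\alpha_i$-admissible. At a compensated node, $\underline P_i\le0$.*

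Assumption $H_1$ holds if the R/X ratio is uniform, and it is void if there are no reactive constraints. At an ordinary node $i$, the functions $p$ and $q$ always refer to $\alpha_i$.

### 5.1 A larger convex set

We first move the relaxation error from the lines to the nodes. A *state* $\zeta$ consists of

- numbers $w_i\in[\underline V_i^2,\overline V_i^2]$;
- numbers $q_{ik}=-q_{ki}$ satisfying (4);
- injections $s_i\in\mathcal D_i$, of which only the real part $P_i$ is kept at a compensated node.

These variables must satisfy

$$q(s_i)=\sum_{k\sim i}q_{ik}\quad\text{at every ordinary node}, \tag{6}$$

$$e_i:=P_i-\sum_{k\sim i}F_{ik}\ge0\quad\text{at every node}. \tag{7}$$

We call $e_i$ the *excess* at $i$. At an ordinary node, (6) gives

$$e_i=\Big(p(s_i)-\sum_{k\sim i}p_{ik}\Big)\cos\alpha_i. \tag{8}$$

By Lemma 3, the set $\mathcal Z$ of states is compact and convex, and the excesses are concave on it. We write $\boldsymbol P(\zeta)=(P_i)_{i\in S}$.

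**Lemma 4** *Suppose that $H_1$ holds.*

1. *If all the excesses of a state $\zeta$ vanish, then $\boldsymbol P(\zeta)\in\mathcal P$.*
2. *Every feasible matrix $\boldsymbol W$ defines a state $\zeta$ with $\boldsymbol P(\zeta)=\boldsymbol P(\boldsymbol W)$. If the excesses of this state vanish, then $\boldsymbol W$ has rank one.*

*Proof* 1. Since $\Sigma$ is a tree, the line angles given by Sect. 4 come from a vector $\boldsymbol v$ with $V_i^2=w_i$. By (6)–(8), its injection equals $s_i$ at the ordinary nodes and has real part $P_i$ at the compensated ones.

2. Take $w_i=W_{ii}$, $q_{ik}=-|y_{ik}|\operatorname{Im}W_{ik}$ and $s_i=s_i(\boldsymbol W)$. Then (6) holds. Since $|W_{ik}|^2\le w_iw_k$, the angle constraint gives (4), and

$$e_i=\sum_{k\sim i}g_{ik}\Big(\sqrt{w_iw_k-(\operatorname{Im}W_{ik})^2}-\operatorname{Re}W_{ik}\Big)$$

is a sum of non-negative terms. If all these terms vanish, then $|W_{ik}|^2=w_iw_k$ on every line. Write $\boldsymbol W$ as the Gram matrix of $m$ non-zero vectors. Vectors at adjacent nodes are then parallel, and $\Sigma$ is connected, so $\boldsymbol W$ has rank one. □

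The next lemma shows that a flow of the conserved component can always be reduced at no cost to the part of the network that receives it.

**Lemma 5** *Suppose that $H_1$ and $H_3$ hold, and consider a state with $q_{ik}>0$. Let $T$ be the component of $k$ in $\Sigma$ deprived of the line $\{i,k\}$. For every small $\varepsilon>0$, one can decrease $q_{ik}$ by $\varepsilon$ and modify the flows and injections in $T$ so that:*

- *all the constraints of a state hold in $T$, and (4) is strict on $\{i,k\}$;*
- *no active injection increases, and $e_k$ increases strictly.*

*Proof* Build a path $i_0=i,\ i_1=k,\ i_2,\dots,i_r$ with $q_{i_ti_{t+1}}>0$ for all $t$. Stop at the first node $i_r$, $r\ge1$, that is compensated or satisfies $q_{i_rl}\le0$ for all $l\sim i_r$. The path never turns back, by antisymmetry of the flows, so it is finite.

Decrease each $q_{i_ti_{t+1}}$ by $\varepsilon$. On each line of the path, (4) becomes strict, and by Lemma 3 the quantities $p$ at both ends decrease strictly. The nodes $i_1,\dots,i_{r-1}$ are ordinary. They still satisfy (6), and their excesses increase strictly by (8).

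If $i_r$ is compensated, then $F_{i_ri_{r-1}}$ decreases strictly, because $p_{i_ri_{r-1}}$ decreases and $q_{i_ri_{r-1}}$ increases. Hence $e_{i_r}$ increases strictly.

If $i_r$ is ordinary, then $q(s_{i_r})<0$ by (6). Move $s_{i_r}$ towards the point given by Lemma 2(2) until $q(s_{i_r})$ has increased by $\varepsilon$. This restores (6) without increasing $P_{i_r}$ or decreasing $p(s_{i_r})$. Again $e_{i_r}$ increases strictly. □

### 5.2 Exactness of the relaxation

The following result is the core of the paper.

**Proposition 3** *Suppose that $H_1$–$H_3$ hold. If a state $\zeta$ satisfies $\boldsymbol P(\zeta)\in\mathcal O(\boldsymbol P(\mathcal Z))$, then all its excesses vanish.*

*Proof* Let $\mathcal Z_0$ be the convex set of states with the same active injections as $\zeta$. By Pareto-optimality, every state $\zeta'$ with $\boldsymbol P(\zeta')\le\boldsymbol P(\zeta)$ belongs to $\mathcal Z_0$.

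Call a node *loose* if its excess is positive somewhere on $\mathcal Z_0$. Call a line *loose* if both its ends are loose and (4) is strict on it somewhere on $\mathcal Z_0$. By concavity, an average of finitely many states gives a state $\zeta^0\in\mathcal Z_0$ at which all these strict inequalities hold together. All quantities below are evaluated at $\zeta^0$, and all modifications start from $\zeta^0$.

Suppose that a loose node exists. Let $U$ be a connected component of the graph of loose nodes and loose lines. An *inner line* has both ends in $U$, and it is loose because $\Sigma$ is a tree. A *boundary line* $(i,k)$ has $i\in U$ and $k\notin U$, and it is not loose.

Since $U$ is connected, changing the flows on the inner lines changes the sums $\sum_{k\sim i}q_{ik}$, $i\in U$, by any prescribed amounts of total zero. Small changes preserve (4) on the inner lines and (7) on $U$, because these inequalities are strict. Finally, a compensated node is not subject to (6). We obtain the following property.

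(R) *Small violations of (6) in $U$ can be repaired through the inner lines if they add up to zero, or if $U$ contains a compensated node.*

*1st step: $p_{ik}\ge0$ on every boundary line.*

The set $U$ contains no substation, since we could otherwise lower its active injection. Let $(i,k)$ be a boundary line and suppose that $w_i<\overline V^2$. By $H_2$ we can increase $w_i$ slightly. The excess $e_i$ stays positive, the excess of every neighbor increases strictly by Lemma 3, and (4) becomes strict on $\{i,k\}$. The new state is in $\mathcal Z_0$, so $\{i,k\}$ is loose, a contradiction. Hence $w_i=\overline V^2\ge w_k$, and Lemma 3 gives $p_{ik}\ge0$.

*2nd step: if $U$ has no compensated node, one of its nodes can decrease $q$ without increasing $P$.*

In this case, all the lines that meet $U$ have the same impedance angle, by $H_1$. Sum (8) over $U$. Lemma 3 on the inner lines and the first step on the boundary lines give

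$$\sum_{i\in U}p(s_i)>0. \tag{9}$$

Choose $n\in U$ with $p(s_n)>0$, and let $s_n'$ be given by Lemma 2(1). If $q(s_n')=q(s_n)$, then $P(s_n')<P_n$, and a small move of $s_n$ towards $s_n'$ contradicts Pareto-optimality. Therefore $q(s_n')<q(s_n)$ and $P(s_n')\le P_n$.

*3rd step: $q_{ik}\le0$ on every boundary line.*

Suppose that $q_{ik}>0$ and apply Lemma 5, whose set $T$ is disjoint from $U$. The sum of the flows leaving $i$ decreases by $\varepsilon$. If $U$ contains a compensated node, (R) restores (6). Otherwise, we first move $s_n$ towards $s_n'$ until $q(s_n)$ has decreased by $\varepsilon$, and then apply (R).

For small $\varepsilon$ we obtain a state in which no active injection has increased, so it belongs to $\mathcal Z_0$. In this state $e_k>0$ and (4) is strict on $\{i,k\}$. Hence this line is loose, a contradiction.

*4th step: construction of a better state.*

Suppose first that $U$ contains a compensated node. By the first and third steps, $F_{ik}\ge0$ on every boundary line. Summing (7) over $U$ and using Lemma 3, we get $\sum_{i\in U}P_i>0$. So some $i\in U$ has $P_i>0$. By $H_3$, the region $\mathcal D_i$ contains a point with $P\le0$. We move $s_i$ slightly towards this point and apply (R). This lowers $P_i$ and changes no other active injection, a contradiction.

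Suppose now that $U$ contains no compensated node. By Lemma 1, the set

$$\mathcal D=\sum_{i\in U}\big(\mathcal D_i\cap\{P\le P_i\}\big)$$

is admissible, and it contains $s=\sum_{i\in U}s_i$. We have $p(s)>0$ by (9). By (6), $q(s)$ is the sum of the $q_{ik}$ over the boundary lines, so $q(s)\le0$ by the third step. Lemma 2(3) then provides points $s_i''\in\mathcal D_i$ such that

$$P(s_i'')\le P_i\quad\forall i\in U,\qquad \sum_{i\in U}P(s_i'')<\sum_{i\in U}P_i,\qquad \sum_{i\in U}q(s_i'')=\sum_{i\in U}q(s_i).$$

Replace each $s_i$, $i\in U$, by $s_i+t(s_i''-s_i)$ with $t>0$ small, and apply (R). No active injection increases and at least one decreases, which is again a contradiction.

Hence no node is loose. □

**Theorem 1** *Suppose that $H_1$–$H_3$ hold. Then*

$$\mathcal O(\mathcal P)=\mathcal O(\overline{\mathcal P}),$$

*and every feasible matrix $\boldsymbol W$ with $\boldsymbol P(\boldsymbol W)\in\mathcal O(\overline{\mathcal P})$ has rank one.*

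*Proof* Proposition 3 and Lemma 4 give

$$\mathcal O(\boldsymbol P(\mathcal Z))\subset\mathcal P\subset\overline{\mathcal P}\subset\boldsymbol P(\mathcal Z).$$

By Proposition 1, the last three sets have the same Pareto-front. If $\boldsymbol P(\boldsymbol W)$ lies on it, the state defined by $\boldsymbol W$ has no excess, by Proposition 3. So $\boldsymbol W$ has rank one by Lemma 4. □

**Theorem 2** *Suppose that $H_1$–$H_3$ hold. Then one of two cases occurs:*

1. *(SDP) is infeasible, and so is (OPF);*
2. *(SDP) has a solution, and every solution is of the form $\boldsymbol v\boldsymbol v^*$, where $\boldsymbol v$ is a global solution of (OPF).*

*Proof* The first case follows from $\mathcal P\subset\overline{\mathcal P}$. If (SDP) is feasible, it has a solution by compactness. Since $J$ is strictly increasing, any solution $\boldsymbol W$ satisfies $\boldsymbol P(\boldsymbol W)\in\mathcal O(\overline{\mathcal P})$. By Theorem 1, $\boldsymbol W=\boldsymbol v\boldsymbol v^*$. The vector $\boldsymbol v$ is feasible for (OPF) and attains the lower bound given by (SDP). □

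We say that the relaxation is *exact* when the conclusions of Theorems 1 and 2 hold. Theorem 6 of Desveaux and Handa (2023) has a third case, in which only the relaxation is feasible. That case does not occur here. Their theorem is not contained in ours, since it allows positive lower bounds and unequal fixed magnitudes.

**Corollary 1** *Suppose that $H_1$–$H_3$ hold. For every feasible $\boldsymbol W$, there exists a feasible $\boldsymbol v$ with $\boldsymbol P(\boldsymbol v\boldsymbol v^*)\le\boldsymbol P(\boldsymbol W)$ and $V_i^2\ge W_{ii}$ for all $i$. In particular, $\mathcal P+\mathbb R_+^m$ is convex.*

*Proof* The assumptions do not involve the lower voltage limits. Replace them by $\sqrt{W_{ii}}$, and apply Proposition 1 and Theorem 1. It follows that $\mathcal P+\mathbb R^m_+=\overline{\mathcal P}+\mathbb R^m_+$. □

### 5.3 Laterals with other conductors

Branches that only feed loads often have a larger R/X ratio than the main line. Let $\Sigma$ consist of a subtree, the *trunk*, and of pendant branches, the *laterals*. A lateral includes the line that attaches it to a trunk node $i$. We call it *passive* if there is an angle $\beta\in\,]0,\pi/2[$, equal to $\alpha_i$ when $i$ is ordinary, such that:

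- its lines have impedance angles at most $\beta$, not necessarily equal, and no angle limits;
- its nodes have regions contained in $\mathcal K_\beta$ and upper voltage limit $\overline V$.

**Theorem 3** *If the trunk, taken alone, satisfies $H_1$–$H_3$ and all the laterals are passive, then the relaxation is exact.*

*Proof* We describe the laterals by the variables of Baran and Wu (1989). For a lateral line from a node $k$ to its child $l$, let $z=1/y_{kl}$, $s_{kl}=y_{kl}^*(w_k-W_{kl})$ and $\ell=|y_{kl}|^2(w_k+w_l-2\operatorname{Re}W_{kl})$. Every feasible matrix satisfies

$$\begin{gathered}s_{kl}=z\ell-s_l+\sum_{n\text{ child of }l}s_{ln},\\ w_l=w_k-2\operatorname{Re}\big(z^*(s_{kl}-z\ell)\big)-|z|^2\ell,\qquad |s_{kl}|^2\le w_k\ell .\end{gathered}\tag{10}$$

The last relation is an equality if and only if $|W_{kl}|^2=w_kw_l$. Conversely, a solution of (10) with equality comes from voltages, through $v_kv_l^*=w_k-z^*s_{kl}$.

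An *extended state* consists of lateral variables satisfying (10) and the node constraints, together with a state of the trunk. In (6)–(8), the injection $s_i$ is replaced by $s_i-d_i$, where $d_i$ is the total power sent into the laterals at $i$.

In a lateral, the impedances, the consumptions $-s_l$, and hence the powers $s_{kl}$ and $s_{kl}-z\ell$, lie in the cone $-\mathcal K_\beta$. Any two elements of this cone have a non-negative scalar product. Thus $w_l\le w_k-|z|^2\ell$. The upper voltage limits in the laterals are therefore automatic, and the set of extended states is compact. As in Theorems 1 and 2, it suffices to show that a Pareto-optimal extended state has no excess and satisfies (10) with equality.

*1st step: there is no excess.*

Freeze the lateral injections, flows and currents. The trunk regions $\mathcal D_i-d_i$ satisfy $H_3$, by Lemma 1 and since $\operatorname{Re}d_i\ge0$. Raise the lower voltage limits of the trunk to the present magnitudes. If some excess were positive, Proposition 3 would give a better trunk state in which no $w_i$ is smaller. Raising all the $w_l$ of each lateral by the same amount as at its trunk node preserves (10). This contradicts Pareto-optimality.

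*2nd step: equality holds in (10).*

Suppose that the inequality is strict on a line of impedance $z$, in a lateral attached at $i$. As in Gan et al. (2015), decrease its $\ell$ by a small $\varepsilon$, keeping $w_i$, the lateral injections and the other currents fixed. The powers on this line and upstream of it decrease by $\varepsilon z$ and stay in $-\mathcal K_\beta$. Hence no $|s_{kl}|$ increases, no $w_l$ decreases, and the lateral remains feasible. The power $d_i$ decreases by $\varepsilon z$.

If $i$ is compensated, $e_i$ becomes positive. If $i$ is ordinary, then $p(z)>0$ and $q(z)\le0$. When $q(z)=0$, equation (6) still holds and $e_i$ becomes positive.

When $q(z)<0$, the original state has $q(d_i)<0$, and so $q(s_i)<\sum_kq_{ik}$, the sum being over the trunk lines at $i$. Therefore $q(s_i)<0$ or some $q_{ik}>0$. We restore (6) by Lemma 2(2) in the first case and by Lemma 5 in the second. Neither operation increases an active injection or decreases $p(s_i)-\sum_kp_{ik}$. Since $p(z)>0$, the excess $e_i$ becomes positive.

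In every case we obtain a Pareto-optimal extended state with a positive excess, which contradicts the first step. □

## 6 Necessity of the assumptions

Let $\boldsymbol a=(a_1,\dots,a_n)$ be a vector of positive rationals of sum 1. We call it *balanced* if some of its entries add up to $1/2$. Deciding this is the NP-complete problem PARTITION (Garey and Johnson 1979).

Given a fixed network with a distinguished pendant branch, let $\Sigma(\boldsymbol a)$ be obtained by replacing that branch with $n$ copies. In the $k$-th copy, the admittances and the operating regions are multiplied by $a_k$. These networks form a *hard family* if (SDP) is feasible for all $\boldsymbol a$, while (OPF) is feasible exactly when $\boldsymbol a$ is balanced.

On a hard family, the relaxation is already inexact for $n=1$, and feasibility is NP-hard in the weak sense. The input is $\boldsymbol a$, and the data of the fixed network are real constants.

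Fix $\alpha$. A network is *standard* if all its lines have impedance angle $\alpha$, all its upper voltage limits equal 1, and every region is the sum of a passive load and an inverter. Standard networks satisfy $H_1$–$H_3$.

**Theorem 4** *For each of the following exceptions, there is a hard family whose networks are standard apart from that exception.*

1. *One node also carries a given non-empty compact convex set $\mathcal D$ that is not $\alpha$-admissible, possibly capped.*
2. *One line has a given impedance angle $\alpha'<\alpha$.*
3. *One node has an upper voltage limit smaller than 1.*
4. *One line has a loss limit, and it leads to a substation whose magnitude is fixed below 1.*

*In each family, for $\boldsymbol a=(1/2,1/2)$, we have $\mathcal P\ne\varnothing$ and $\mathcal O(\mathcal P)\ne\mathcal O(\overline{\mathcal P})$.*

The four cases share one mechanism: the exception prevents some node from reaching the voltage 1.

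### 6.1 Technical results

An *$\eta$-gadget* is a feasible radial network with a node $c$ whose injection is unconstrained, and such that the largest feasible value $u$ of $V_c$ satisfies $1-\eta<u<1$.

**Lemma 6** *There exists $\eta\in\,]0,1/2[$, depending only on $\alpha$, with the following property. Every $\eta$-gadget becomes a hard family after raising the lower voltage limit of $c$, fixing its injection to a passive load, and attaching to it standard leaves that carry inverters. This family satisfies the last statement of Theorem 4.*

*Proof* For $u$ close to 1, define $\theta_0\in\,]0,\alpha[$ by $u\cos(\alpha-\theta_0)=\cos\alpha$. As $u\to1$, we have $\theta_0=O(1-u)$. We can therefore choose $\eta$ so that $\cos\theta_0>u$ whenever $1-\eta<u<1$. Take $\overline\theta\in\,]\theta_0,\alpha[$ with $\cos\overline\theta>u$, and set

$$\tau=(\overline\theta-\theta_0)/2,\qquad L(s)=p(s)\cos\tau-q(s)\sin\tau .$$

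Set $\underline V_c=u$, which forces $V_c=u$. Let $\mathcal B$ be the non-empty compact set of powers that the gadget can then deliver to $c$. The convex hull of $\mathcal B$ has at most countably many edges. We may thus choose $\overline\theta$ so that $L$ has a unique minimizer $s^\star$ on $\mathcal B$.

Attach $n$ leaves to $c$, with magnitudes fixed to 1. The $k$-th line has admittance $a_kYe^{-j\alpha}$ and angle limit $\overline\theta$. The $k$-th leaf carries the inverter $\{P\ge0,\ |s|\le2a_kY\}$, whose rating is never exceeded. With $t_k=\theta_{kc}$, equation (1) gives

$$P_k=a_kY\big(\cos\alpha-u\cos(\alpha+t_k)\big),\qquad s_{ck}=a_kY\gamma(t_k),\qquad \gamma(t)=e^{j\alpha}(u^2-ue^{-jt}).$$

The constraints of this branch therefore reduce to $t_k\in[-\theta_0,\overline\theta]$.

Let $\mu=(\gamma(-\theta_0)+\gamma(\overline\theta))/2$. Then $p(\mu)<0$ and $q(\mu)>0$. For $Y$ large, $Y\mu-s^\star$ is thus a passive load, and we take it as the injection at $c$. Problem (OPF) is feasible if and only if

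$$Y\sum_{k=1}^na_k\gamma(t_k)=Y\mu+s-s^\star \tag{11}$$

for some $s\in\mathcal B$ and some $t_k\in[-\theta_0,\overline\theta]$.

We have $L(\gamma(t))=u^2\cos\tau-u\cos(t-\tau)$. On $[-\theta_0,\overline\theta]$, this function attains its maximum $L(\mu)$ exactly at the two endpoints. So $L$ is at most $YL(\mu)$ on the left of (11), and at least $YL(\mu)$ on the right. Hence (11) forces $s=s^\star$ and every $t_k$ to be an endpoint. It then holds if and only if each endpoint has total weight $1/2$.

Next, take the two voltage vectors in which the gadget delivers $s^\star$ and the $t_k$ all equal $-\theta_0$, or all equal $\overline\theta$. They satisfy every constraint except the one on the injection at $c$. The average $\boldsymbol W$ of their two matrices satisfies this constraint too, so (SDP) is feasible.

Finally, let $\boldsymbol a=(1/2,1/2)$. Every point of $\mathcal P$ has a leaf with $t_k=\overline\theta$, whose active injection is positive and twice its value in $\boldsymbol W$. So no point of $\mathcal P$ lies below $\boldsymbol P(\boldsymbol W)$, and the Pareto-fronts differ by Proposition 1. □

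**Lemma 7** *Consider a network with a node $o$ whose magnitude is fixed to 1. Let $\mathcal A$ be the compact set of powers that it can send into a new line attached at $o$. Suppose that, for some $\lambda>0$,*

$$\mathcal A\cap\{|q|<\lambda\}\ne\varnothing\qquad\text{and}\qquad p>0\ \text{ on }\ \mathcal A\cap\{|q|\le\lambda\}. \tag{12}$$

*Then attaching a node $c$ to $o$ by a suitable line of impedance angle $\alpha$ gives an $\eta$-gadget. Condition (12) holds in particular if $P>0$ on $\mathcal A$ and $\mathcal A$ contains a point with $q=0$.*

*Proof* Give the line the admittance $Y'e^{-j\alpha}$ and the angle limit $\arcsin(\lambda/Y')$, and let $V_c\in[1/2,1]$. If $s_{oc}=e^{j\alpha}(p+jq)$, then

$$V_ce^{j\theta_{oc}}=1-\frac{p+jq}{Y'},\qquad V_c^2=1-\frac{2p}{Y'}+\frac{p^2+q^2}{Y'^2}.$$

Every feasible point has $|q|\le\lambda$, and $p$ has a positive minimum on $\mathcal A\cap\{|q|\le\lambda\}$. For $Y'$ large, all the points of this set therefore give $1-\eta<V_c<1$. A point with $|q|<\lambda$ also satisfies the angle limit for $Y'$ large, so the network is feasible.

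The last statement follows from $p\cos\alpha=P+q\sin\alpha$, with $\lambda$ small. □

### 6.2 Proof of Theorem 4

By Lemma 6, it suffices to build an $\eta$-gadget for each exception.

*Exception 1, when (b) fails.* Let $s^\star\in\mathcal D$ be Pareto-optimal for $(P,q)$ with $p(s^\star)>0$. Cap $\mathcal D$ at $P(s^\star)$, so that $s^\star$ becomes the unique minimizer of $q$. Add the passive load with $p=0$ and $q=|q(s^\star)|$, and let $\mathcal A$ be the resulting region of a single node $o$. The minimum of $q$ on $\mathcal A$ is non-negative. It is attained at one point only, where $p>0$. By compactness, (12) holds for $\lambda$ slightly larger than this minimum, and Lemma 7 applies.

*Exception 1, when (c) fails.* Let $s^\star\in\mathcal D$ be Pareto-optimal for $(P,-p)$ with $q^\star=q(s^\star)<0$. Cap $\mathcal D$ at $P(s^\star)$, so that $s^\star$ becomes the unique maximizer of $p$. Add the inverter $\{P\ge0,\ |s|\le R\}$ with $p(s^\star)+R>0$. Then add the passive load with $q=0$ and $p=\varepsilon-p(s^\star)-R$, where $\varepsilon>0$ is small.

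On the resulting region, $p$ is maximal only at the point $(p,q)=(\varepsilon,q^\star)$. By compactness, for $\varepsilon$ small, all the points of the region with $p\ge0$ satisfy $q\le q^\star/2$. We also require $2\varepsilon\cos\alpha<|q^\star|\sin\alpha$.

Place this region at a node $d$. Join $d$ to $o$ by a line without angle limit and with $|y|=(\varepsilon^2+q^{\star2})/(2\varepsilon)$, and fix $V_d=V_o=1$. The power $s_{do}$ ranges over the circle $p^2+q^2=2|y|p$, which lies in $\{p\ge0\}$ and contains $(\varepsilon,q^\star)$. So the constraint at $d$ can be met. Whenever it is, the active power delivered to $o$ is

$$-p\cos\alpha-q\sin\alpha\ \ge\ -\varepsilon\cos\alpha+\tfrac12|q^\star|\sin\alpha>0 .$$

Give $o$ an inverter with $P=0$ and a large rating. Then $P>0$ on $\mathcal A$, and $\mathcal A$ contains a point with $q=0$. Lemma 7 applies.

*Exception 1, when only (a) fails.* Here $P>0$ on $\mathcal D$. The front in (b) gives a point with $p\le0$, hence with $q<0$. The front in (c) gives a point with $q\ge0$. By convexity, $\mathcal D$ contains a point with $q=0$, and Lemma 7 applies with $\mathcal A=\mathcal D$.

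*Exception 2.* Give $o$ the injection zero. Join it to a node $d$ by a line of admittance $e^{-j\alpha'}$ and angle limit $\delta<\min(\alpha',\alpha-\alpha')$, and fix $V_d=V_o=1$. Then $P_d=\cos\alpha'-\cos(\alpha'-\theta_{od})$ is strictly decreasing in $\theta_{od}\in[-\delta,\delta]$. Give $d$ an inverter of rating 2 whose active power is fixed to the negative value taken at $\theta_{od}=\delta$. The set $\mathcal A$ is then the single point $e^{j\alpha'}(e^{j\delta}-1)$, at which

$$p=\cos(\alpha-\alpha'-\delta)-\cos(\alpha-\alpha')>0 .$$

So (12) holds for $\lambda$ large.

*Exception 3.* The single node $c$, with $\overline V_c\in\,]1-\eta,1[$, is an $\eta$-gadget.

*Exception 4.* Join $c$ to a substation $o$ with a large $\overline P_o$ and a fixed magnitude $V_o\in\,]1-\eta,1[$. The loss limit reads $g_{oc}|v_c-v_o|^2\le\overline F$. For small $\overline F>0$, it gives $V_o\le u<1$. □

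Theorems 1, 2 and 4 give the announced dichotomy.

**Corollary 2** *Let $\mathfrak F$ be a family of non-empty compact convex sets that contains the passive loads and the inverters, and is stable under sums and capping. Consider all the radial networks with impedance angle $\alpha$, a common upper voltage limit and operating regions in $\mathfrak F$.*

1. *If every member of $\mathfrak F$ is $\alpha$-admissible, the relaxation is exact on all these networks.*
2. *Otherwise, they include a hard family.*

For box constraints on $P$ and $Q$, the dividing line is therefore (3). The second statement concerns the worst case: a particular network may violate our assumptions and still have an exact relaxation.

### 6.3 The problem without reactive power constraints

When all the nodes are compensated, Theorem 2 applies to arbitrary lines, provided that $H_2$ holds and $\underline P_i\le0$ for all $i$. The families above constrain the reactive power at $c$, so this case needs its own converse.

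**Proposition 4** *For every $\alpha$ and every small enough $\overline\theta\in\,]0,\alpha[$, there is a hard family in which all the nodes are compensated, all the upper voltage limits equal 1, and all the lines have impedance angle $\alpha$ and angle limit $\overline\theta$. Some of its lower bounds $\underline P_i$ are positive.*

*Proof* Consider a line of admittance $e^{-j\alpha}$ whose ends have voltages $Ve^{jt}$ and $1$. The active powers entering it at these two ends are

$$f(V,t)=V^2\cos\alpha-V\cos(\alpha+t)\qquad\text{and}\qquad\cos\alpha-V\cos(\alpha-t).$$

Let $u=\cos\alpha/\cos(\alpha-\overline\theta)<1$. For $V\in[u,1]$, the second power vanishes for exactly one $t\in[-\overline\theta,\overline\theta]$. The first then equals the loss

$$h(V)=\cos\alpha\,\Big(\sin\alpha-\sqrt{V^2-\cos^2\alpha}\Big)^2 .$$

This function is convex on $[u,1]$, being a positive multiple of the square of a non-negative convex function. We have $h(1)=0$ and $h(u)=f(u,\overline\theta)=O(\overline\theta^2)$, whereas $f(1,\overline\theta)$ is of order $\overline\theta$. For small $\overline\theta$, there is thus $M>0$ such that $(1+M)h(u)=f(1,\overline\theta)$.

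Take a node $o$ with $V_o=1$ and $n$ branches $o\sim k\sim k'$. The two lines of the $k$-th branch have admittances $a_ke^{-j\alpha}$ and $Ma_ke^{-j\alpha}$. Impose

$$V_k\in[u,1],\qquad V_{k'}=1,\qquad P_k=a_kf(1,\overline\theta),\qquad P_{k'}=0 .$$

The constraint at $k$ reads $f(V_k,\theta_{ko})+Mh(V_k)=f(1,\overline\theta)$. Its left side is strictly increasing in $\theta_{ko}$. For $\theta_{ko}=\overline\theta$, it is strictly convex in $V_k$ and equals the right side at $V_k=u$ and at $V_k=1$. So the branch has exactly these two operating points.

The branch delivers to $o$ the active power $0$ in the first and $a_k\kappa$ in the second, where $\kappa=\cos(\alpha-\overline\theta)-\cos\alpha>0$. With $P_o=-\kappa/2$, Problem (OPF) is feasible exactly when $\boldsymbol a$ is balanced. The average of the matrix in which all $V_k=u$ and the matrix in which all $V_k=1$ is always feasible for (SDP). □

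Take $n=1$ in this construction and allow $P_o\in[-\kappa/2,0]$. We obtain a feasible network of three nodes in which (OPF) forces $P_o=0$, while (SDP) reaches $P_o=-\kappa/2$. For $\alpha>\pi/4$, it satisfies the line and angle assumptions of Desveaux and Handa (2023). Their Theorems 5 and 6 therefore do not extend to variable magnitudes without a further hypothesis.

## 7 Conclusion

For radial networks with a uniform R/X ratio and a common upper voltage limit, we have characterized the convex devices that keep the SDP relaxation exact. The characterization involves only two Pareto-fronts of a planar region and the possibility of not producing. It covers passive loads and curtailable inverters at any loading, including when voltage limits and inverter ratings bind together. Each way of leaving this class that we have considered leads to a weakly NP-hard problem.

Several questions remain open:

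- Our hard families fix some magnitudes at the upper limit and rely on finely tuned data. How much variation of the R/X ratio can be tolerated when the voltage band is wide and the marginal costs are comparable?
- Loss limits can destroy exactness. Is there a natural condition on the line ratings under which they do not?
- Shunt elements and unbalanced three-phase lines fall outside the conservation law (6). Does an analogous characterization hold for them?
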